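# On the gain from adaptive and coupled sampling in sketch-and-project methods for tensor equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketch-and-project methods of Tang, Zhang and Li for $\mathcal A*\mathcal X*\mathcal B=\mathcal C$ pick a left and a right sketch at each step, either independently from two fixed distributions or adaptively. We ask how much adaptivity can gain over the best fixed distributions, and how much of that gain needs adaptivity at all. For an unknown of size $r\times s\times l$, the supremum of the gain in the convergence constant is exactly $\lceil\frac{l+1}{2}\rceil\max\{r,s\}$. The growth in $l$ is caused by independence alone. One fixed joint distribution for the two sketches gains up to exactly $\lceil\frac{l+1}{2}\rceil$, although it gains nothing for matrix equations. Over the best joint distribution, adaptivity gains at most $7(r+s-1)$ for every $l$. We find the order of this last gain for any number of sketches, and show that long tubes allow a gain arbitrarily close to $r+s-1$. The constants compared also govern worst-case iteration counts, so the results cover every selection rule.

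## 1 Introduction

Let $\mathcal A\in\mathbb R^{m\times r\times l}$, $\mathcal B\in\mathbb R^{s\times n\times l}$ and $\mathcal C\in\mathbb R^{m\times n\times l}$ be such that

$$\mathcal A*\mathcal X*\mathcal B=\mathcal C\tag{1}$$

has a solution, where $*$ is the t-product [1]. Building on [2, 3, 4], Tang, Zhang and Li [5] solve (1) by projecting onto sketched equations $\mathcal S_i^T*(\mathcal A*\mathcal X*\mathcal B-\mathcal C)*\mathcal V_j=0$, with $i\le q_{\mathcal S}$ and $j\le q_{\mathcal V}$. Their nonadaptive method NTESP draws $i$ and $j$ independently. Their max-distance method ATESP-MD examines all pairs and takes the best one. They prove that its convergence factor $1-\delta_\infty^2$ is never worse than that of NTESP.

Gower et al. [3] proved comparisons in the same direction for linear systems, and convergence guarantees for greedy matrix and tensor methods continue to appear [6, 7]. Less is known in the other direction. Nutini et al. [8] showed that the max-distance constant of a linear system is at most the number of rows times the constant of uniform sampling. By duality, a theorem of Nemirovski, Roos and Terlaky [9] bounds the gain over the best *unrestricted* distribution by a multiple of the logarithm of the number of sketches. That theorem does not apply to NTESP, which is confined to product distributions. We know of no work that determines the gain over the best version of NTESP, or asks whether the two sketches should be independent.

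We settle both questions. To do so we place a coupled method, with one fixed joint distribution for $(i,j)$, between NTESP and ATESP-MD. We find the exact worst-case gains of coupling and of adaptivity over NTESP. These can be linear in the number of sketches, so the logarithmic bound fails for NTESP. We then show that the worst-case gain of adaptivity over coupling has order

$$\min\{r,1+\ln q_{\mathcal S}\}+\min\{s,1+\ln q_{\mathcal V}\}.$$

For this ratio, [9] and a dimension count in each Fourier slice give only $O(\min\{rs,\,1+\ln(q_{\mathcal S}q_{\mathcal V})\})$.

Section 2 fixes the notation. Section 3 introduces the coupled method and states the results. Special cases are discussed in Section 4, two examples are worked out in Section 5, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Notation and preliminaries

We use the t-product notation of [5] and write $[q]=\{1,\dots,q\}$. Fix lists of sketches $\mathcal S_1,\dots,\mathcal S_{q_{\mathcal S}}$ and $\mathcal V_1,\dots,\mathcal V_{q_{\mathcal V}}$, with repetitions allowed, and T-symmetric T-positive definite weights $\mathcal M$ and $\mathcal N$. Put

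$$\mathcal E_i=\mathcal S_i*(\mathcal S_i^T*\mathcal A*\mathcal M^{-1}*\mathcal A^T*\mathcal S_i)^\dagger*\mathcal S_i^T,\qquad 
\mathcal G_j=\mathcal V_j*(\mathcal V_j^T*\mathcal B^T*\mathcal N^{-1}*\mathcal B*\mathcal V_j)^\dagger*\mathcal V_j^T .$$

A step with the pair $(i,j)$ is

$$\mathcal X^{t+1}=\mathcal X^t-\mathcal M^{-1}*\mathcal A^T*\mathcal E_i*(\mathcal A*\mathcal X^t*\mathcal B-\mathcal C)*\mathcal G_j*\mathcal B^T*\mathcal N^{-1}.\tag{2}$$

Let $\mathcal X^\star$ solve (1). By [5], the error $\Gamma^t=\mathcal M^{1/2}*(\mathcal X^t-\mathcal X^\star)*\mathcal N^{1/2}$ satisfies $\Gamma^{t+1}=\Gamma^t-\mathcal Z_i*\Gamma^t*\mathcal W_j$, with the orthogonal projectors

$$\mathcal Z_i=\mathcal M^{-1/2}*\mathcal A^T*\mathcal E_i*\mathcal A*\mathcal M^{-1/2},\qquad \mathcal W_j=\mathcal N^{-1/2}*\mathcal B*\mathcal G_j*\mathcal B^T*\mathcal N^{-1/2}.$$

As in [5], we assume that $\sum_i\mathcal Z_i$ and $\sum_j\mathcal W_j$ are T-positive definite. We call such data an *instance*. It is a *TERK-both instance* if the weights are identities and the sketches select single horizontal slices of $\mathcal A$ and single lateral slices of $\mathcal B$. This is the Kaczmarz method of [5, Section 5.1].

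A real tensor is determined by its first

$$h=\left\lceil\tfrac{l+1}{2}\right\rceil$$

Fourier slices. The $k$-th of them is an arbitrary matrix over $\mathbb F_k$, where $\mathbb F_k=\mathbb R$ if $k=1$ or $k=l/2+1$, and $\mathbb F_k=\mathbb C$ otherwise. Let $Z_{ik}$ and $W_{jk}$ be the $k$-th Fourier slices of $\mathcal Z_i$ and $\mathcal W_j$. Setting $Y_k=(\dim_{\mathbb R}\mathbb F_k/l)^{1/2}\,\widehat\Gamma_{(k)}$ maps the errors isometrically onto the real Euclidean space

$$\mathbb H=\bigoplus_{k=1}^h\mathbb F_k^{r\times s},\qquad \|Y\|^2=\sum_k\|Y_k\|_F^2 .$$

The step (2) becomes $Y^{t+1}=Y^t-P_{ij}Y^t$, where $P_{ij}$ is the orthogonal projector given by

$$(P_{ij}Y)_k=Z_{ik}Y_kW_{jk}.$$

**Definition 1.** For a distribution $\pi$ on $[q_{\mathcal S}]\times[q_{\mathcal V}]$, let $\delta_\pi^2=\min_{\|Y\|=1}\sum_{i,j}\pi_{ij}\|P_{ij}Y\|^2$. The independent, coupled and max-distance constants are

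$$\delta_{\rm ind}^2=\max_{\mathbf p,\mathbf p'}\delta^2_{\mathbf p\otimes\mathbf p'},\qquad \delta_{\rm cpl}^2=\max_\pi\delta_\pi^2,\qquad \delta_\infty^2=\min_{\|Y\|=1}\max_{i,j}\|P_{ij}Y\|^2,$$

where $\mathbf p$ and $\mathbf p'$ range over the distributions on $[q_{\mathcal S}]$ and $[q_{\mathcal V}]$.

Here $\delta^2_{\mathbf p\otimes\mathbf p'}$ and $\delta_\infty^2$ are the two constants of [5, Section 3.2], and $0<\delta_{\rm ind}\le\delta_{\rm cpl}\le\delta_\infty\le1$. For a product distribution, the mean of $P_{ij}$ is a Kronecker product on each slice. Hence

$$\delta^2_{\mathbf p\otimes\mathbf p'}=\min_k\alpha_k\beta_k,\qquad \alpha_k=\lambda_{\min}\Big(\sum_ip_iZ_{ik}\Big),\quad \beta_k=\lambda_{\min}\Big(\sum_jp'_jW_{jk}\Big).\tag{3}$$

**Lemma 1.** *Let $Z_{ik}\in\mathbb F_k^{r\times r}$ and $W_{jk}\in\mathbb F_k^{s\times s}$ be orthogonal projectors such that $\sum_iZ_{ik}$ and $\sum_jW_{jk}$ are positive definite for each $k\in[h]$. Then they arise from an instance. If all have rank at most one, they arise from a TERK-both instance.*

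*Proof.* Take identity weights and $\mathcal C=0$. For the first claim, let $\mathcal A$ and $\mathcal B$ be identities, and let $\mathcal S_i$ and $\mathcal V_j$ have Fourier slices $Z_{ik}$ and $W_{jk}$. For the second, write $Z_{ik}=\mathbf a_{ik}\mathbf a_{ik}^H$ and $W_{jk}=\mathbf b_{jk}\mathbf b_{jk}^H$. Let $\widehat{\mathcal A}_{(k)}$ have rows $\mathbf a_{ik}^H$ and let $\widehat{\mathcal B}_{(k)}$ have columns $\mathbf b_{jk}$. ∎

We use two further facts. By Definition 1, every random element $G$ of $\mathbb H$ with finite second moment satisfies

$$\delta_{\rm cpl}^2\,\mathbb E\|G\|^2\le\max_{i,j}\mathbb E\|P_{ij}G\|^2.\tag{4}$$

The minimax theorem [10] gives $\max_x\inf_yF(x,y)=\inf_y\max_xF(x,y)$ when $F$ is affine in each variable, $x$ ranges over a compact convex set, and $y$ ranges over a convex set, both finite-dimensional.

## 3 The coupled method and the main results

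### 3.1 CTESP method

The coupled method differs from NTESP only in how the pair is drawn.

> **Algorithm 1** (CTESP method)
>
> 1. **Input:** an instance, $\mathcal X^0$, and a distribution $\pi$ on $[q_{\mathcal S}]\times[q_{\mathcal V}]$.
> 2. **For** $t=0,1,\dots$: draw $(i,j)\sim\pi$ independently of the past, and apply (2).
> 3. **Output:** the last iterate.

We first show that the three constants describe actual iteration counts. A *selection rule* is any random sequence of pairs, whose law may depend on the instance and on the initial error $Y^0$. It is *oblivious* if its law does not depend on $Y^0$. Cyclic orders and random reshuffling are oblivious.

For a class of rules and $0<\varepsilon<1$, let $T(\varepsilon)$ be the least $t$ such that some rule in the class gives $\mathbb E\|Y^t\|^2\le\varepsilon^2\|Y^0\|^2$ for all $Y^0$.

**Theorem 1.** *Let $\delta=\delta_{\rm ind}$ for the class of NTESP rules, $\delta=\delta_{\rm cpl}$ for the class of oblivious rules, and $\delta=\delta_\infty$ for the class of all rules. In each case*

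$$\frac{1-\varepsilon}{1+\varepsilon}\,\delta^{-2}\le T(\varepsilon)\le\left\lceil2\delta^{-2}\ln\frac1\varepsilon\right\rceil .$$

*The upper bounds hold for optimally tuned NTESP, optimally tuned CTESP and ATESP-MD, respectively.*

**Remark 1.** Every ratio of constants below is therefore a ratio of worst-case iteration counts, up to factors depending only on $\varepsilon$. This includes rules that know $\mathcal X^\star$ and plan ahead. The lower bound uses the argument of O'Donnell and Venkateswaran [11] for Gao's quantum union bound.

**Remark 2.** The best $\pi$ maximizes $\lambda$ subject to $\sum\pi_{ij}P_{ij}\succeq\lambda I$. Like its counterpart in [2], this semidefinite program may cost more than solving the equation. Our results concern what each kind of sampling can achieve, and do not count the cost of tuning.

### 3.2 Gains over independent sampling

Both theorems of this subsection rest on a dual certificate for $\delta_{\rm ind}$.

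**Lemma 2.** *For every $\delta>\delta_{\rm ind}$ there are positive semidefinite $R_k\in\mathbb F_k^{r\times r}$ and $Q_k\in\mathbb F_k^{s\times s}$ such that*

$$\sum_k\operatorname{tr}R_k\operatorname{tr}Q_k\ge\frac1h,\qquad \sum_k\operatorname{tr}(R_kZ_{ik})\operatorname{tr}(Q_kW_{jk})\le\delta^2\quad\text{for all }i,j.$$

**Theorem 2.** *Every instance satisfies*

$$\delta_{\rm cpl}^2\le\min\{h,q_{\mathcal S},q_{\mathcal V}\}\,\delta_{\rm ind}^2 .$$

*For all $r,s,l,q_{\mathcal S},q_{\mathcal V}$, some instance attains equality.*

**Theorem 3.** *Every instance satisfies*

$$\delta_\infty^2\le h\max\{r,s\}\,\delta_{\rm ind}^2 .$$

*For all $r,s,l$ the constant is best possible, even among TERK-both instances.*

**Remark 3.** A step reduces the hard part of a Fourier slice only if both sketches suit that slice. When different slices need different sketches, independent draws serve a given slice with probability about $1/h^2$. Coupled draws serve it with probability about $1/h$, and they need no residuals to do so.

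### 3.3 The gain of adaptivity over coupled sampling

For $l>1$ the dual certificate of $\delta_{\rm cpl}$ is a general covariance, with no product structure to exploit. We therefore need an estimate for arbitrary Gaussian matrices. Throughout, $0/0=0$.

**Lemma 3.** *Let $G=\sum_ag_aM_a$ be a finite sum, with $M_a\in\mathbb C^{r\times s}$ and independent real standard Gaussians $g_a$. Let $\mathfrak L$ and $\mathfrak L'$ be complex linear spaces of matrices with $r$ columns and $s$ rows, respectively, and let $d$ and $d'$ be their dimensions. For every integer $\nu\ge1$,*

$$\mathbb E\sup_{L\in\mathfrak L,\ L'\in\mathfrak L'}\left(\frac{\|LGL'\|_F^2}{\mathbb E\|LGL'\|_F^2}\right)^{\nu}\le\nu^\nu\binom{d+\nu-1}{\nu}\binom{d'+\nu-1}{\nu}.$$

The proof bounds a supremum through the dimension of a space of tensor powers, an idea we take from Barvinok [12].

**Theorem 4.** *Let $d_{\mathcal S}=\min\{r,1+\ln q_{\mathcal S}\}$ and $d_{\mathcal V}=\min\{s,1+\ln q_{\mathcal V}\}$. Every instance satisfies*

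$$\delta_\infty^2\le7(d_{\mathcal S}+d_{\mathcal V}-1)\,\delta_{\rm cpl}^2\le7(r+s-1)\,\delta_{\rm cpl}^2 .$$

*For all $r,s,l$ and all $q_{\mathcal S},q_{\mathcal V}\ge2$, some instance has $\delta_\infty^2\ge\frac1{20}(d_{\mathcal S}+d_{\mathcal V})\,\delta_{\rm cpl}^2$.*

**Remark 4.** The number $\delta_\infty^{-2}$ is the maximum of $\|Y\|^2$ under the constraints $\|P_{ij}Y\|^2\le1$, and $\delta_{\rm cpl}^{-2}$ is the value of its semidefinite relaxation. So when both minima are attained by the logarithms, the upper bound is that of [9] up to a constant. Gaussian rounding also follows the randomized rounding approach of [9]. What is new is that each side saturates at its own dimension, which replaces $rs$ by $r+s$.

For $l=1$, Theorem 3 gives the bound $\max\{r,s\}$ for this ratio. The next theorem shows that this bound fails for tensors as soon as $r,s\ge2$.

**Theorem 5.** *Fix $r$, $s$ and $\gamma<r+s-1$. For every sufficiently large $l$, some TERK-both instance has $\delta_\infty^2\ge\gamma\,\delta_{\rm cpl}^2$.*

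## 4 Some special cases

### 4.1 Matrix equations

For $l=1$ we obtain $\delta_{\rm cpl}=\delta_{\rm ind}$ and the sharp bound $\delta_\infty^2\le\max\{r,s\}\delta_{\rm ind}^2$. The equality is familiar in other forms, namely the optimality of product designs [13] and the multiplicativity of 2-summing norms (see [14]).

Section 4 of [5] suggests using separate sketches in separate Fourier slices. That variant consists of $h$ unrelated real or complex matrix problems. Our proofs apply to each of them with $h=1$.

### 4.2 One-sided sketching

If $q_{\mathcal V}=1$, as for the tensor linear systems of [4], then $\delta_{\rm cpl}=\delta_{\rm ind}$ and $\delta_\infty^2\le7d_{\mathcal S}\delta_{\rm ind}^2$ for all $l$. The factor $h$ thus needs both the tensor structure and sketching on two sides.

### 4.3 A single lateral slice

If $s=1$, then $\delta_\infty^2\le r\,\delta_{\rm cpl}^2$. To see this, take $G$ as in (5) in the appendix, and set $Y_k=\lambda^{1/2}\mathbf u$ for the leading eigenpair $(\lambda,\mathbf u)$ of $\mathbb E[G_kG_k^H]$. Then $Y_kY_k^H\preceq\mathbb E[G_kG_k^H]$, so $\|P_{ij}Y\|^2\le\delta_{\rm cpl}^2$, while $\|Y\|^2\ge1/r$. Example 1 shows that the constant $r$ is sharp.

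**Table 1.** Suprema of the three ratios when the numbers of sketches are unrestricted.

| Case | $\delta_{\rm cpl}^2/\delta_{\rm ind}^2$ | $\delta_\infty^2/\delta_{\rm ind}^2$ | $\delta_\infty^2/\delta_{\rm cpl}^2$ |
|---|---|---|---|
| $l=1$ | $1$ | $\max\{r,s\}$ | $\max\{r,s\}$ |
| $s=1$ | $h$ | $hr$ | $r$ |
| any $r,s,l$ | $h$ | $h\max\{r,s\}$ | between $\max\{r,s\}$ and $7(r+s-1)$ |
| $l\to\infty$ | $h$ | $h\max\{r,s\}$ | between $r+s-1-o(1)$ and $7(r+s-1)$ |

## 5 Examples

By Lemma 1, both examples are TERK-both instances.

**Example 1** (sharpness of Theorem 3). Fix $0<\eta<1/2$. For each $k$, take a finite $\eta$-net of the unit sphere of $\mathbb F_k^r$ that contains the coordinate vectors. Each point $\mathbf a$ of this net gives a left projector equal to $\mathbf a\mathbf a^H$ in slice $k$ and zero in the other slices. Define the right projectors in the same way on $\mathbb F_k^s$.

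Taking traces in (3) gives $\sum_k\alpha_k\le1/r$ and $\sum_k\beta_k\le1/s$. By the Cauchy–Schwarz inequality, $\sum_k(\alpha_k\beta_k)^{1/2}\le(rs)^{-1/2}$, so

$$\delta_{\rm ind}^2\le\frac1{h^2rs}.$$

Applying (4) to a uniformly random one of the $hrs$ elements with a single entry equal to $1$ gives $\delta_{\rm cpl}^2\le1/(hrs)$.

If $\|Y\|=1$, some slice has squared spectral norm at least $1/(h\min\{r,s\})$. Approximating its leading singular vectors by net points gives

$$\delta_\infty^2\ge\frac{(1-2\eta)^2}{h\min\{r,s\}}.$$

Hence $\delta_\infty^2/\delta_{\rm ind}^2\ge(1-2\eta)^2h\max\{r,s\}$ and $\delta_\infty^2/\delta_{\rm cpl}^2\ge(1-2\eta)^2\max\{r,s\}$.

**Example 2** (a small, stable instance). The benefit of coupling needs neither vanishing slices nor large nets. Let $r=s=2$ and $m=n=h\ge2$. Put $Z_{ik}=W_{ik}=\mathbf e_2\mathbf e_2^T$ if $i=k$, and $Z_{ik}=W_{ik}=\mathbf e_1\mathbf e_1^T$ otherwise. The $i$-th horizontal slice of $\mathcal A$ then consists of a notch filter and the complementary band-pass filter.

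By (3), $\delta^2_{\mathbf p\otimes\mathbf p'}\le\min_kp_kp'_k\le1/h^2$. Now draw $i$ uniformly, and let $j$ be $i$ or $i+1$ modulo $h$ with equal probability. Each $P_{ij}$ is a coordinate projector, and each entry of each slice is selected with probability at least $1/(2h)$. This explicit coupling therefore beats every pair of independent distributions by a factor of at least $h/2$.

No row of any $\widehat{\mathcal A}_{(k)}$ and no column of any $\widehat{\mathcal B}_{(k)}$ vanishes, so the constants are continuous in $(\mathcal A,\mathcal B)$ at this point. The gain thus exceeds $h/3$ on an open set of coefficient tensors.

## 6 Conclusion

Adaptive selection can improve on the best NTESP method by a factor approaching $\lceil\frac{l+1}{2}\rceil\max\{r,s\}$, and by no more. A fixed coupling of the two sketches removes the dependence on $l$ and leaves a worst-case gap of order $d_{\mathcal S}+d_{\mathcal V}$. The constants in Theorems 2 and 3 are exact. We have not found the best absolute constant in Theorem 4.

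## Appendix A Proofs of the lemmas and theorems

**Proof of Theorem 1.** For the pair chosen at step $t$ we have $\|Y^{t+1}\|^2=\|Y^t\|^2-\|P_{ij}Y^t\|^2$. By Definition 1, the three named methods satisfy $\mathbb E\|Y^t\|^2\le(1-\delta^2)^t\|Y^0\|^2$. This gives the upper bounds.

For the lower bounds, take a rule that succeeds in $t$ steps. Let $\|Y^0\|=1$ and let $P_u$ be the projector used at step $u$. Then $\sum_{u<t}\|P_uY^u\|^2=1-\|Y^t\|^2$, and

$$1-\|Y^t\|\le\langle Y^0,Y^0-Y^t\rangle=\sum_{u<t}\langle P_uY^0,P_uY^u\rangle .$$

Put $\sigma=(\mathbb E\|Y^t\|^2)^{1/2}\le\varepsilon$ and $\Lambda=\mathbb E\sum_{u<t}\|P_uY^0\|^2$. Taking expectations and using the Cauchy–Schwarz inequality gives $1-\sigma\le(\Lambda(1-\sigma^2))^{1/2}$. Thus

$$\Lambda\ge\frac{1-\sigma}{1+\sigma}\ge\frac{1-\varepsilon}{1+\varepsilon}.$$

For an arbitrary rule, choose $Y^0$ attaining $\delta_\infty^2$, so that $\Lambda\le t\delta_\infty^2$. For an oblivious rule, let $\pi$ be the average of the laws of its first $t$ pairs. Choose $Y^0$ attaining $\delta_\pi^2$, so that $\Lambda=t\delta_\pi^2\le t\delta_{\rm cpl}^2$. For NTESP this $\pi$ is a product, and $\Lambda\le t\delta_{\rm ind}^2$. ∎

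**Proof of Lemma 2.** Let $\mathfrak D$ be the set of positive semidefinite families $(R_k,Q_k)_{k\in[h]}$ with

$$\sum_k(\operatorname{tr}R_k\operatorname{tr}Q_k)^{1/2}\ge1 .$$

It is convex because the geometric mean is concave. Put

$$x_i=\sum_k\operatorname{tr}(R_kZ_{ik}),\qquad y_j=\sum_k\operatorname{tr}(Q_kW_{jk}),\qquad F=\frac12\sum_ip_ix_i+\frac12\sum_jp'_jy_j .$$

The function $F$ is affine in $(\mathbf p,\mathbf p')$ and affine in $(R_k,Q_k)_k$.

Fix $\mathbf p$, $\mathbf p'$ and $k$. Let $\mathbf u$ and $\mathbf v$ be unit eigenvectors for $\alpha_k$ and $\beta_k$ in (3). Take $R_k=c\,\mathbf u\mathbf u^H$ and $Q_k=c^{-1}\mathbf v\mathbf v^H$, with all other matrices zero. This family lies in $\mathfrak D$ and gives $F=(c\alpha_k+\beta_k/c)/2$. Taking the infimum over $c>0$ and $k$ shows that

$$\inf_{\mathfrak D}F\le\min_k(\alpha_k\beta_k)^{1/2}\le\delta_{\rm ind}.$$

By the minimax theorem, some family in $\mathfrak D$ has $(x_i+y_j)/2\le\delta$ for all $i,j$. All the traces are nonnegative, so

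$$\sum_k\operatorname{tr}(R_kZ_{ik})\operatorname{tr}(Q_kW_{jk})\le x_iy_j\le\delta^2 .$$

The other inequality follows from the definition of $\mathfrak D$ and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2.** Take $R_k$ and $Q_k$ from Lemma 2. Let $G_k=R_k^{1/2}\Xi\,Q_k^{1/2}$, where $\Xi$ has independent real standard Gaussian entries. For fixed matrices $L$ and $L'$ we have $\mathbb E\|L\Xi L'\|_F^2=\|L\|_F^2\|L'\|_F^2$. Hence $\mathbb E\|G\|^2\ge1/h$ and $\mathbb E\|P_{ij}G\|^2\le\delta^2$. Applying (4) and letting $\delta\downarrow\delta_{\rm ind}$ gives $\delta_{\rm cpl}^2\le h\delta_{\rm ind}^2$.

Given $\pi$, let $\mathbf p$ be uniform and let $\mathbf p'$ be the second marginal of $\pi$. Then $\pi_{ij}\le p'_j=q_{\mathcal S}p_ip'_j$, so $\delta_\pi^2\le q_{\mathcal S}\delta_{\rm ind}^2$. The bound with $q_{\mathcal V}$ is symmetric.

For equality, let $c=\min\{h,q_{\mathcal S},q_{\mathcal V}\}$. Colour each of $[h]$, $[q_{\mathcal S}]$ and $[q_{\mathcal V}]$ with the same $c$ colours, using every colour. Let $Z_{ik}=I$ if $i$ and $k$ have the same colour, and $Z_{ik}=0$ otherwise. Define $W_{jk}$ likewise. Then $\alpha_k$ and $\beta_k$ are the masses that $\mathbf p$ and $\mathbf p'$ give to the colour of $k$. By the Cauchy–Schwarz inequality, $\delta_{\rm ind}^2\le1/c^2$. The uniform distribution on $c$ monochromatic pairs, one of each colour, has $\delta_\pi^2=1/c$. ∎

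**Proof of Theorem 3.** Take $R_k$ and $Q_k$ from Lemma 2. For fixed $k$, let $\lambda_1\ge\dots\ge\lambda_r$ and $\mu_1\ge\dots\ge\mu_s$ be their eigenvalues, with orthonormal eigenvectors $\mathbf u_a$ and $\mathbf v_a$ over $\mathbb F_k$. Put

$$U_k=\sum_{a\le\min\{r,s\}}\mathbf u_a\mathbf v_a^H,\qquad Y_k=R_k^{1/2}U_kQ_k^{1/2}.$$

Pad the shorter list of eigenvalues with zeros. Chebyshev's sum inequality gives

$$\|Y_k\|_F^2=\sum_a\lambda_a\mu_a\ge\frac{\operatorname{tr}R_k\operatorname{tr}Q_k}{\max\{r,s\}}.$$

Since $U_k$ has spectral norm one,

$$\|Z_{ik}Y_kW_{jk}\|_F^2\le\|Z_{ik}R_k^{1/2}\|_F^2\,\|Q_k^{1/2}W_{jk}\|_F^2=\operatorname{tr}(R_kZ_{ik})\operatorname{tr}(Q_kW_{jk}).$$

Summing over $k$ gives $\|Y\|^2\ge1/(h\max\{r,s\})$ and $\|P_{ij}Y\|^2\le\delta^2$ for all $i,j$. The bound follows as $\delta\downarrow\delta_{\rm ind}$. Example 1 shows that it is sharp. ∎

**Proof of Lemma 3.** Regard the Kronecker power $\psi_{L,L'}=(LGL')^{\otimes\nu}$ as a matrix-valued polynomial in $\mathbf g=(g_a)$. It is a homogeneous polynomial of degree $\nu$ in the $d$ coordinates of $L$, and also in the $d'$ coordinates of $L'$. So all the $\psi_{L,L'}$ lie in one complex space of polynomials in $\mathbf g$, of dimension

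$$D\le\binom{d+\nu-1}{\nu}\binom{d'+\nu-1}{\nu}.$$

Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of this space for the inner product $\mathbb E\operatorname{tr}(\phi^H\psi)$. Expand $\psi_{L,L'}$ in this basis and apply the Cauchy–Schwarz inequality. For all $\mathbf g$, $L$ and $L'$ we get

$$\|LGL'\|_F^{2\nu}=\|\psi_{L,L'}(\mathbf g)\|_F^2\le\big(\mathbb E\|LGL'\|_F^{2\nu}\big)\sum_{b=1}^D\|\phi_b(\mathbf g)\|_F^2 .$$

The quantity $\|LGL'\|_F^2$ is a positive semidefinite quadratic form in $\mathbf g$. It is therefore distributed as $\sum_a\lambda_ag_a^2$ with $\lambda_a\ge0$, and convexity gives

$$\mathbb E\|LGL'\|_F^{2\nu}\le(2\nu-1)!!\,\big(\mathbb E\|LGL'\|_F^2\big)^\nu .$$

By the arithmetic–geometric mean inequality, $(2\nu-1)!!\le\nu^\nu$. The supremum in the lemma is thus at most $\nu^\nu\sum_b\|\phi_b(\mathbf g)\|_F^2$, whose mean is $\nu^\nu D$. ∎

**Proof of Theorem 4.** *Upper bound.* By the minimax theorem, $\delta_{\rm cpl}^2=\min_\Omega\max_{i,j}\operatorname{tr}(\Omega P_{ij})$, where $\Omega$ ranges over the positive semidefinite operators on $\mathbb H$ of trace one. Let $G=(G_1,\dots,G_h)$ be a centred Gaussian element of $\mathbb H$ whose covariance is a minimizer. Then

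$$\mathbb E\|G\|^2=1,\qquad \mathbb E\|P_{ij}G\|^2\le\delta_{\rm cpl}^2\quad\text{for all }i,j.\tag{5}$$

For each $k$ define

$$\Phi_k=\max_{i,j}\frac{\|Z_{ik}G_kW_{jk}\|_F^2}{\mathbb E\|Z_{ik}G_kW_{jk}\|_F^2}.$$

Lemma 3 can be applied on the left in two ways.

- Use each of the $q_{\mathcal S}$ spaces $\mathfrak L=\mathbb CZ_{ik}$, of dimension at most one, and add the bounds.
- Use the single space $\mathfrak L=\mathbb C^{1\times r}$. This suffices because numerator and denominator are sums over the rows of $Z_{ik}$, and a ratio of sums is at most the largest ratio of corresponding terms.

The same two choices are available on the right, with columns in place of rows. Therefore

$$\mathbb E\Phi_k^\nu\le\nu^\nu\min\Big\{q_{\mathcal S},\tbinom{r+\nu-1}{\nu}\Big\}\min\Big\{q_{\mathcal V},\tbinom{s+\nu-1}{\nu}\Big\}.$$

Let $\kappa=e/(e-1)$. Since $\kappa^{-1}+e^{-1}=1$, the binomial theorem gives $\binom{r+\nu-1}{\nu}\le\kappa^\nu e^{r-1}$. So the two minima are at most $\kappa^\nu e^{d_{\mathcal S}-1}$ and $\kappa^\nu e^{d_{\mathcal V}-1}$. Put $x=d_{\mathcal S}+d_{\mathcal V}-1\ge1$ and $\nu=\lfloor x\rfloor>x-1$. By Jensen's inequality,

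$$\mathbb E\Phi_k\le\nu\kappa^2e^{(x-1)/\nu}\le e\kappa^2x<7x .$$

We now choose a separate realization in each slice. Let $\tau_k=\mathbb E\|G_k\|_F^2$, and set $Y_k=0$ if $\tau_k=0$. Otherwise $7x\|G_k\|_F^2-\tau_k\Phi_k$ has positive mean, so it is positive for some realization. For that realization $G_k\ne0$. Also $\Phi_k>0$, because $\sum_iZ_{ik}$ and $\sum_jW_{jk}$ are invertible. Set $Y_k=\Phi_k^{-1/2}G_k$. Then

$$\|Y_k\|_F^2\ge\frac{\tau_k}{7x},\qquad \|Z_{ik}Y_kW_{jk}\|_F^2\le\mathbb E\|Z_{ik}G_kW_{jk}\|_F^2 .$$

Summing over $k$ and using (5) gives $\|Y\|^2\ge1/(7x)$ and $\|P_{ij}Y\|^2\le\delta_{\rm cpl}^2$. Hence $\delta_\infty^2\le7x\,\delta_{\rm cpl}^2$.

*Lower bound.* By symmetry assume $d_{\mathcal S}\ge d_{\mathcal V}$, and let $c=\min\{r,\lfloor\log_5q_{\mathcal S}\rfloor\}$. Then

$$d_{\mathcal S}\le1+(c+1)\ln5\le10\max\{1,c/4\}.$$

The ratio $\delta_\infty^2/\delta_{\rm cpl}^2$ is always at least one. It therefore suffices to reach $c/4$ when $c\ge1$.

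The unit sphere of $\mathbb R^c$ has a $\frac12$-net with at most $5^c$ points. List it, with repetitions, as $\mathbf a_1,\dots,\mathbf a_{q_{\mathcal S}}$, and put $Z_{i1}=\mathbf a_i\mathbf a_i^T\oplus I_{r-c}$. Every unit vector has inner product at least $7/8$ with some $\mathbf a_i$. So $\max_i\|Z_{i1}\mathbf y\|^2\ge\frac12\|\mathbf y\|^2$ for all $\mathbf y\in\mathbb R^r$.

If $s=1$, put $W_{j1}=1$. If $s\ge2$, let the $W_{j1}$ take exactly the two values

$$\mathbf w_\pm\mathbf w_\pm^T\oplus I_{s-2},\qquad \mathbf w_\pm=\big(s^{-1/2},\ \pm(1-1/s)^{1/2}\big)^T .$$

Their average is $\operatorname{diag}(1/s,1-1/s,1,\dots,1)$. For $k\ge2$, put $Z_{ik}=I$ and $W_{jk}=I$.

Let $\mathbf y_1,\dots,\mathbf y_s$ be the columns of $Y_1$. Averaging over the two right projectors gives

$$\max_{i,j}\|Z_{i1}Y_1W_{j1}\|_F^2\ge\frac1{2s}\max\Big\{\|\mathbf y_1\|^2,\ (s-1)\max_{b\ge2}\|\mathbf y_b\|^2\Big\}\ge\frac{\|Y_1\|_F^2}{4s}.$$

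The final bound also holds for $s=1$. Every $P_{ij}$ retains the other slices in full, so $\delta_\infty^2\ge1/(4s)$.

Finally, apply (4) to $G=(\mathbf e_a\mathbf e_1^T,0,\dots,0)$ with $a$ uniform in $[c]$. This gives $\delta_{\rm cpl}^2\le1/(cs)$, so the ratio is at least $c/4$. ∎

**Proof of Theorem 5.** We first find rank-one measurements that force the gap $r+s-1$. We then use many Fourier slices to make mismatched left and right sketches almost useless. Fix $0<\eta<1$, and put $c=1/\eta$ and $d=r+s-1$.

*Step 1: the measurements.* Let $\Pi$ be the projector on $\mathbb C^{r\times s}$ that keeps the $d$ entries in the first row or first column. We claim that, whenever $\|X\|_F=1$,

$$\sup\{|\operatorname{tr}(K^HX)|:\ \operatorname{rank}K=1,\ \|\Pi K\|_F\le1\}\ge1 .$$

If $X_{ab}\ne0$ for some $a,b\ge2$, take a large multiple of $\mathbf e_a\mathbf e_b^T$. Otherwise $X=\Pi X$. Choose $U=\Pi U$ of norm one, arbitrarily close to $X$, with $U_{11}\ne0$. The rank-one matrix $K=U_{(:,1)}U_{(1,:)}/U_{11}$ satisfies $\Pi K=U$, so $\operatorname{tr}(K^HX)=\operatorname{tr}(U^HX)$. This proves the claim.

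By compactness of the unit sphere, there is a finite set $\mathfrak F$ of rank-one matrices with $\|\Pi K\|_F\le1$ such that

$$\max_{K\in\mathfrak F}|\operatorname{tr}(K^HX)|^2\ge(1-\eta)\|X\|_F^2\quad\text{for all }X.\tag{6}$$

Write $K=\|K\|_F\,\mathbf a_K\mathbf b_K^H$ with unit vectors $\mathbf a_K$ and $\mathbf b_K$. Put $n_K=\lceil c\|K\|_F^2\rceil$ and $\theta=\eta/(2crs|\mathfrak F|)$. None of these quantities depends on $l$.

*Step 2: the supports.* Let $J=\{k\in[h]:\mathbb F_k=\mathbb C\}$ and $N=|J|\ge h-2$. For large $N$ there are sets $J_{K,u}\subset J$ of size $n_K$, labelled by $K\in\mathfrak F$ and $1\le u\le\lceil N^{5/4}\rceil$, with two properties.

- (a) Sets with different labels share at most two elements.
- (b) For each $K$, every subset of $J$ of size at least $\theta N$ contains some $J_{K,u}$.

To see this, choose the sets independently and uniformly, in the manner of Erdős and Hajnal [15]. Each of the $O(N^{5/2})$ pairs shares three elements with probability $O(N^{-3})$, so (a) fails with probability $o(1)$. For large $N$, a fixed subset of size at least $\theta N$ contains $J_{K,u}$ with probability at least $(\theta/2)^{n_K}$. So (b) fails with probability at most

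$$2^N\sum_{K\in\mathfrak F}\exp\big(-(\theta/2)^{n_K}N^{5/4}\big)=o(1).$$

*Step 3: the instance.* Each label $(K,u)$ gives one left and one right sketch. Their projectors are $\mathbf a_K\mathbf a_K^H$ and $\mathbf b_K\mathbf b_K^H$ in the slices $k\in J_{K,u}$, and zero elsewhere. On each side we also add, for every slice and every coordinate vector, a sketch that projects onto that vector in that slice and is zero elsewhere. By Lemma 1, this is a TERK-both instance.

*Step 4: an upper bound for $\delta_{\rm cpl}$.* Let $G$ have a single nonzero entry, equal to $1$. Place it uniformly among the $Nd$ positions kept by $\Pi$ in the slices of $J$. A slice of $J$ in which the two projectors are $\mathbf a\mathbf a^H$ and $\mathbf b\mathbf b^H$ contributes $\|\Pi(\mathbf a\mathbf b^H)\|_F^2\le1$ to $Nd\,\mathbb E\|P_{ij}G\|^2$.

If both sketches have the label $(K,u)$, the total contribution is

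$$n_K\|\Pi(\mathbf a_K\mathbf b_K^H)\|_F^2\le c\|\Pi K\|_F^2+1\le c+1 .$$

By (a), any other pair shares at most two slices, so its total is at most $2\le c+1$. By (4),

$$\delta_{\rm cpl}^2\le\frac{c+1}{Nd}.$$

*Step 5: a lower bound for $\delta_\infty$.* Let $\|Y\|=1$. If some slice has $\|Y_k\|_F^2\ge crs/N$, then a pair of coordinate sketches gives $\|P_{ij}Y\|^2\ge c/N$.

Suppose instead that every slice has squared norm below $crs/N$. For large $N$, the at most two real slices contribute at most $\eta/2$ to $\|Y\|^2$. The slices of $J$ with squared norm below $(1-\eta)/N$ contribute at most $1-\eta$. Hence at least $\eta N/(2crs)$ slices of $J$ have $\|Y_k\|_F^2\ge(1-\eta)/N$.

By (6) and the pigeonhole principle, one $K\in\mathfrak F$ satisfies $|\operatorname{tr}(K^HY_k)|^2\ge(1-\eta)^2/N$ for at least $\theta N$ of these slices. By (b), they include some $J_{K,u}$. The pair with that label gives

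$$\|P_{ij}Y\|^2=\sum_{k\in J_{K,u}}\frac{|\operatorname{tr}(K^HY_k)|^2}{\|K\|_F^2}\ge\frac{c(1-\eta)^2}{N}.$$

Thus $\delta_\infty^2\ge c(1-\eta)^2/N$. Together with Step 4,

$$\frac{\delta_\infty^2}{\delta_{\rm cpl}^2}\ge\frac{(1-\eta)^2}{1+\eta}\,(r+s-1),$$

which exceeds $\gamma$ when $\eta$ is small. ∎

## References

[1] M. E. Kilmer, C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.* 435 (2011), 641–658.

[2] R. M. Gower, P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36 (2015), 1660–1690.

[3] R. M. Gower, D. Molitor, J. Moorman, D. Needell. On adaptive sketch-and-project for solving linear systems. *SIAM J. Matrix Anal. Appl.* 42 (2021), 954–989.

[4] L. Tang, Y. Yu, Y. Zhang, H. Li. Sketch-and-project methods for tensor linear systems. arXiv:2201.00667.

[5] L. Tang, Y. Zhang, H. Li. On sketch-and-project methods for solving tensor equations. arXiv:2210.08241.

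[6] W. Wang, D. Liu, G. Qu, M. E. Hochstenbach. Deterministic and randomized Kaczmarz methods for $AXB=C$ with applications to color image restoration. arXiv:2602.03239.

[7] L.-L. Ji, J. Sun, J.-F. Yin. Residual-based Kaczmarz methods for tensor linear equations with t-product. arXiv:2606.06057.

[8] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838.

[9] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86 (1999), 463–473.

[10] M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958), 171–176.

[11] R. O'Donnell, R. Venkateswaran. The quantum union bound made easy. arXiv:2103.07827.

[12] A. Barvinok. Estimating maximum by moments for functions on orbits. arXiv:math/0201020.

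[13] R. Schwabe. *Optimum Designs for Multi-Factor Models.* Lecture Notes in Statistics 113, Springer, 1996.

[14] G. Aubrun, A. Müller-Hermes. Limit formulas for norms of tensor power operators. arXiv:2410.23063.

[15] P. Erdős, A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* 17 (1966), 61–99.
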